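# On the Integrality Gap of Minimum $k$-Modal Partitions of Permutations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Di Stefano, Krause, Lübbecke, and Zimmermann gave integer programs for partitioning a permutation into a minimum number of monotone or $k$-modal subsequences. They placed the integrality gap of the monotone model between $3/2$ and $2$, and asked whether their LP techniques can beat the combinatorial approximation factor $1.71$. We show that the gap is exactly $1+1/\sqrt2=1.707\ldots$, so no better guarantee holds relative to this relaxation. More generally, for every fixed $k\ge0$ the asymptotic integrality gap for $k$-modal partitions is exactly
$$1+\sqrt{\frac{2k+1}{2k+2}}.$$
For upper and lower $k$-modal partitions with $k\ge1$, and for unimodec partitions, it is exactly $2$. The lower bounds are explicit permutations. The matching upper bounds come from rounding procedures which lose at most an additive constant.

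**Keywords:** Integrality gap; LP rounding; approximation algorithm; monotone sequence; $k$-modal sequence; fractional cocoloring

**MSC:** 90C11, 90C27, 05A05, 68W25

## 1 Introduction

Every sequence of $n$ distinct numbers can be partitioned into about $\sqrt{2n}$ monotone subsequences [1], but it is $\mathcal{NP}$-hard to find a partition of minimum size [8]. Fomin, Kratsch, and Novelli [5] approximate the minimum within $1+1/\sqrt2$, usually quoted as $1.71$.

A $k$-modal sequence may change its direction up to $k$ times. Chung [2] conjectured that every permutation of length $n$ contains such a subsequence of length about $\sqrt{(2k+1)n}$. This was proved by Xu [10] and again by Gong [7]. Minimum $k$-modal partitions were studied by Di Stefano, Krause, Lübbecke, and Zimmermann [4]. They prove $\mathcal{NP}$-hardness, and they give a set partitioning model and a network design model whose linear relaxations have the same value. Their rounding bounds the integrality gap by $2$ for monotone, $k+1$ for upper $k$-modal, $2(k+1)$ for $k$-modal, and $3$ for so-called unimodec partitions. Their lower bound is $3/2$, for monotone and upper unimodal partitions. We are not aware of later improvements of these bounds.

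**Our Contribution.** We determine the asymptotic integrality gap of all these models. Throughout, let
$$\gamma_k=1+\sqrt{\frac{2k+1}{2k+2}}.$$

| Subsequences | Bounds in [4] | Asymptotic gap |
|---|---|---|
| monotone | between $3/2$ and $2$ | $\gamma_0=1.707\ldots$ |
| unimodal | at most $4$ | $\gamma_1=1.866\ldots$ |
| $k$-modal | at most $2(k+1)$ | $\gamma_k$ |
| upper or lower $k$-modal, $k\ge1$ | at most $k+1$ | $2$ |
| unimodec | at most $3$ | $2$ |

Our main result is the construction of permutations whose gap tends to $\gamma_k$. For monotone partitions, $\gamma_0$ is also the supremum of the gap over all permutations. Hence the question in [4] about improving the factor $1.71$ has a negative answer for every analysis which compares a solution with the value of their relaxation. This is a statement about the relaxation and not a hardness result.

The upper bound $\gamma_k$ uses the two phases of [5]: first cover all but quadratically many elements, then treat the rest by an extremal bound. We obtain the first phase from a fractional solution, by sorting its subsequences on a cylinder. As a by-product we get a $\gamma_k$-approximation for $k$-modal partitions, where [4] has the factor $1.71(k+1)$.

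**Motivation.** In the shunting application of [4], each subsequence occupies one track, and the relaxation is the lower bound by which a solver certifies that a number of tracks is necessary. Our results tell by how much this bound can fall short.

## 2 Preliminaries

Let $S=[s_1,\dots,s_n]$ be a permutation of $\{1,\dots,n\}$. We compare positions by *earlier* and *later*, and values by *lower* and *higher*. In $X\oplus Y$ the block $Y$ is later and higher than the block $X$. In $X\ominus Y$ it is later and lower.

A sequence is *$k$-modal* if it is a concatenation of $k+1$ possibly empty *pieces* which are alternately increasing and decreasing. It is *upper* if the first piece is an increasing one, and *lower* if it is a decreasing one. A $k$-modal subsequence with a fixed division into pieces is called a *line*. A sequence is *unimodec* if it is formed by a decreasing and an upper 1-modal sequence starting in the same element. As in [4], the minimum partition problems are named $k$-MODAL, UPPER $k$-MODAL, LOWER $k$-MODAL, and UNIMODEC, and MONOTONE is 0-MODAL. The lower problem is the mirror image of the upper one, so we do not treat it separately.

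For each problem, $\mathrm{OPT}(S)$ is the minimum size of a partition, and
$$\mathrm{LP}(S)=\min\Big\{\sum_\sigma\lambda_\sigma \;\Big|\; \sum_{\sigma\ni s_i}\lambda_\sigma=1\text{ for all } i,\ \lambda\ge0\Big\},\tag{1}$$
where $\sigma$ ranges over the feasible subsequences. By [4, Lemma 2] this is also the value of the relaxed network design model. The *asymptotic integrality gap* is the limit superior of $\mathrm{OPT}(S)/\mathrm{LP}(S)$ as $\mathrm{LP}(S)\to\infty$.

**Lemma 1** *A nonempty subsequence is unimodec if and only if it is a disjoint union of possibly empty subsequences $D,I,D'$ such that $D$ and $D'$ are decreasing, $I$ is increasing, all of $D$ is lower than all of $I$, and all of $I$ is earlier than all of $D'$.*

**Proof.** Given a unimodec sequence, let $I$ and $D'$ be the pieces of its upper 1-modal part, with the common first element in $I$. Let $D$ be the rest.

Conversely, suppose first that $I$ has a first element $x$. If $D$ is empty or begins after $x$, we use the sequences $xD$ and $ID'$. Otherwise we use $D$ and $dID'$, where $d$ is the first element of $D$. If $I$ is empty, the earliest element begins one of $D,D'$, and we put it in front of the other as well. □

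Thus feasibility is always preserved under deleting elements, and we may replace "$=1$" by "$\ge1$" in (1). We describe such *fractional covers* by putting weights on random subsequences. An element then receives the weight times the probability that it is contained in the subsequence.

The *grid* $G(A,B)$ is the $\oplus$-sum of $B$ decreasing *runs* of length $A$. A *transversal* consists of the $a$th elements of all runs, for some $a$, and is increasing. A uniformly random run contains a given element with probability $1/B$. A uniformly random transversal contains it with probability $1/A$.

Given a partition into lines, we color the increasing pieces and their elements *red*, and the decreasing pieces and their elements *blue*. Clearly,
$$G(A,B)\text{ contains a red run or a blue increasing subsequence of length } B.\tag{2}$$
A *zigzag* is a subsequence formed by concatenating possibly empty *segments* which are alternately blue increasing and red decreasing. It may start with either kind.

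**Lemma 2** *A line of the partition and a zigzag with $p$ segments share at most $\lceil (k+p)/2\rceil$ elements if the first piece and the first segment have the same color, and at most $\lfloor (k+p)/2\rfloor$ elements otherwise.*

**Proof.** Label a common element by $a+b$ if it lies in piece $a$ and segment $b$. Both numbers are non-decreasing along the line. A piece and a segment of the same color have opposite directions, so they share at most one element. Hence the labels are distinct. They lie between $2$ and $k+p+1$, and they are all even in the first case and all odd in the second. □

**Relations to Coloring Problems.** For MONOTONE, $\mathrm{OPT}(S)$ is the cochromatic number of the permutation graph of $S$, and $\mathrm{LP}(S)$ is its fractional cochromatic number in the sense of Gimbel, Kündgen, and Molloy [6]. Permutations built from single elements by $\oplus$ and $\ominus$ are called *separable* and correspond to cographs.

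We use Dilworth's theorem [3]: a finite poset without an antichain of size $m$ can be partitioned into $m-1$ chains. In particular, a sequence without a decreasing subsequence of length $m$ splits into $m-1$ increasing ones, and vice versa.

## 3 Lower Bounds

Our main constructions contain two kinds of grids. Very long ones force certain pieces to be present in any small partition. Such padding also appears in the hardness proof of [4] and in the work of Wärn [9]. The other grids are dimensioned so that the forced pieces cover them fractionally at no extra cost, whereas by (2) an integer solution has to pay for them.

### 3.1 Monotone Partitions

**Theorem 3** *For all positive integers $m$ and $M$ there is a separable permutation for which* MONOTONE *has*
$$\mathrm{LP}\le M^2+\binom{m+1}2\qquad\text{and}\qquad \mathrm{OPT}\ge M^2+\binom{m+1}2+mM.$$
*For $M=\lceil m/\sqrt2\,\rceil$ and $m\to\infty$, the ratio of these bounds tends to $\gamma_0$.*

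**Proof.** Let $L$ be the claimed bound on $\mathrm{OPT}$, and put
$$S=G(M^2,L)\oplus R_1\oplus\dots\oplus R_m,\qquad R_j=G(L,j)\ominus G_j,\qquad G_j=G\big(M(M+j),\,M+j\big).$$

Put weight $M^2$ on the increasing sequence formed by random transversals of $G(M^2,L),G_1,\dots,G_m$. For each $j$, put weight $j$ on the decreasing sequence formed by random runs of the two grids in $R_j$. The elements of $G(M^2,L)$ and $G(L,j)$ receive $1$. Those of $G_j$ receive $\frac{M}{M+j}+\frac{j}{M+j}=1$. This proves the bound on $\mathrm{LP}$.

Suppose there is a partition into $\alpha$ increasing and $\beta$ decreasing sequences with $\alpha+\beta<L$. Let $\beta_j$ of the decreasing sequences meet $R_j$. Then $\beta\ge\sum_j\beta_j$. By (2) we have $\alpha\ge M^2$ and $\beta_j\ge j$. Let $i\le m$ be maximal with $\alpha\ge M^2+iM$. For $j>i$ the grid $G_j$ has no red run, so $\beta_j\ge M+j$. Therefore
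$$\alpha+\beta\ge M^2+iM+\binom{m+1}2+(m-i)M=L,$$
a contradiction. □

The choice $m=M=1$ gives the ratio $3/2$ known from [4], and $m=3$, $M=2$ already gives $8/5$.

**Remark.** Branching does not close this gap quickly. Let $z=M^2+\binom{m+1}2$ with $M=\lceil m/\sqrt2\,\rceil$, so that $n=O(z^2)$. In the network design model for MONOTONE, branching on a binary variable fixes the color of one element, and one additional unit of flow takes care of that element. A node at depth $d$ thus has LP value at most $z+d$. With such branching and LP bounds alone, proving $\mathrm{OPT}>(1+\varepsilon)z$ requires at least $2^{\varepsilon z}=2^{\Omega(\varepsilon\sqrt n)}$ nodes.

### 3.2 $k$-Modal Partitions

For $k\ge1$ an integer solution has more freedom. It chooses how many lines start in each direction, and it chooses where they turn. The construction has to make all these choices expensive.

**Theorem 4** *Fix $k\ge1$. For every integer $r\ge2$ there is a permutation for which* $k$-MODAL *has $\mathrm{LP}\le2r^2$ and $\mathrm{OPT}\ge 2\gamma_kr^2-O(r^{3/2})$.*

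**Proof.** Constants in the $O$-notation may depend on $k$.

*Parameters.* Let $N=(k+1)r$. For $1\le i\le N$ define
$$J_i=\begin{cases}\{1,\dots,i\}& i\le r,\\ \{i\}& r<i\le N-r,\\ \{i,\dots,N\}& i>N-r.\end{cases}$$
For $1\le j\le N$ let
$$w_j=2r-|\{i\mid j\in J_i\}|=\min\{r+j-1,\ 2r-1,\ r+N-j\}.$$
This trapezoid is also the profile of the known permutations without long $k$-modal subsequences, see [7]. Put $V_j=w_1+\dots+w_j$ and $V=V_N=(2k+1)r^2-kr$. Let $\zeta=\sqrt{2V/(k+1)}$. Then
$$r<\zeta<2r\qquad\text{and}\qquad r(2r+\zeta)=2\gamma_kr^2-O(r).$$

On $[0,V]$ consider the functions
$$\varphi(x)=\min\{\zeta,\ 2\sqrt x,\ 2\sqrt{V-x}\},\qquad \mu(x)=\int_0^x\frac{dy}{\varphi(y)}.$$
We have $\mu(x)=\sqrt x$ for $x\le\zeta^2/4$, and symmetrically at the other end. Hence $\varphi(x)=\min\{\zeta,\,2\mu(x),\,2(\mu(V)-\mu(x))\}$. Put
$$\mu_j=\mu(V_j),\qquad d_j=\mu_j-\mu_{j-1},\qquad e_j=w_j/d_j,$$
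where $V_0=\mu_0=0$. Since $V=(k+1)\zeta^2/2$,
$$\mu_N=\zeta+\frac{V-\zeta^2/2}{\zeta}=\frac{(k+2)\zeta}2.\tag{3}$$
The number $e_j$ is the harmonic mean of $\varphi$ on $[V_{j-1},V_j]$, so
$$e_j\ge\min\{\zeta,\ 2\mu_{j-1},\ 2(\mu_N-\mu_j)\}.\tag{4}$$
Finally, $d_j\le w_j/\zeta+2\sqrt{w_j}$, and thus $\delta:=\max_jd_j=O(\sqrt r)$.

*The permutation.* Let $L=4(k+1)r^2$. We use the following blocks:

- grids $G_j=G(A_j,B_j)$ for $1\le j\le N$, where $A_j=\lfloor r(w_j+e_j)\rfloor$ and $B_j=\lfloor r(1+d_j)\rfloor$;
- two copies $G_0$ and $G_{N+1}$ of $G(r^2,L)$, for which we put $A_0=A_{N+1}=r^2$;
- a copy $W_{i,j}$ of $G(L,r)$, called a *wall*, for every $i$ and every $j\in J_i$.

Each block occupies an interval of positions and an interval of values. It therefore suffices to give the two orders of the blocks.

From early to late we have $G_0$, then *slots* $1,\dots,N$, then $G_{N+1}$. Slot $j$ contains first the walls $W_{i,j}$ with $i\ge j$, then $G_j$, then the walls $W_{i,j}$ with $i<j$. Both groups of walls are ordered by increasing $i$. Note that slot $j$ has $2r-w_j$ walls.

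From low to high we have $G_0$, then *bands* $1,\dots,N$, then $G_{N+1}$. Band $i$ contains $G_i$ and the walls $W_{i,j}$ with $j\in J_i$. Within a band, later blocks are lower.

*A fractional cover.* For $c=1,\dots,2r$ we say that $c$ *owns* the bands $i\equiv c\pmod{2r}$. The sets $J_i$ of these bands are disjoint intervals. We put weight $r$ on the random sequence $\sigma_c$ which consists of

- a random run of every block in the bands owned by $c$;
- a random transversal of every $G_j$, $1\le j\le N$, such that $j\notin J_i$ for all bands $i$ owned by $c$;
- a random transversal of $G_0$ if $c$ owns none of the first $r$ bands, and one of $G_{N+1}$ if $c$ owns none of the last $r$ bands.

The runs from band $i$ form a decreasing piece. The transversals before, between, and after these pieces form increasing pieces. Band $i$ gives piece number $\lceil i/r\rceil$. Nothing precedes it if this number is $1$, and nothing follows it if this number is $k+1$. So $\sigma_c$ is $k$-modal.

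An element of a wall receives $r\cdot\frac1r=1$. Each of $G_0$ and $G_{N+1}$ is met by $r$ of the sequences, so its elements receive $r\cdot r/r^2=1$. For $1\le j\le N$, one sequence takes a run of $G_j$ and $w_j$ sequences take a transversal. Its elements receive
$$\frac r{B_j}+\frac{rw_j}{A_j}\ge\frac1{1+d_j}+\frac{w_j}{w_j+e_j}=1.$$
Thus $\mathrm{LP}\le2r^2$.

*Integer partitions.* Consider a partition into $Z$ lines. We may assume
$$Z\le r(2r+\zeta-\delta-2),\tag{5}$$
since otherwise $Z$ satisfies the claimed bound. Then there are fewer than $L$ pieces. By (2), every wall contains a blue increasing subsequence of length $r$, and $G_0$ and $G_{N+1}$ contain red runs.

Call an index $j\in\{1,\dots,N\}$ *red* if $G_j$ contains a red run. Call it *left* if $2\mu_{j-1}<\zeta$, and *right* if $2(\mu_N-\mu_j)<\zeta$. A left index has $(j-1)r\le V_{j-1}<\zeta^2/4<r^2$, so $j\le r$. Symmetrically, a right index has $j>N-r\ge r$.

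Let $u$ be the largest red left index, or $0$ if there is none. Let $v$ be the smallest red right index, or $N+1$ if there is none. Then $u<v$, and (4) gives
$$\begin{aligned}A_u&\ge r\,(r+u-1+2\mu_u-2\delta)-1,\\ A_v&\ge r\,\big(r+N-v+2(\mu_N-\mu_{v-1})-2\delta\big)-1.\end{aligned}\tag{6}$$
These bounds also hold for $u=0$ and $v=N+1$. Let $T$ be the set of red indices strictly between $u$ and $v$, and let $t=|T|$. An index $j\in T$ is neither left nor right, so $e_j\ge\zeta$ by (4).

In each slot $j$ we choose a subsequence $Y_j$.

- If $j\le u$ or $j\ge v$, it is a blue increasing subsequence of length $r$ in $W_{j,j}$.
- If $u<j<v$ and $j\notin T$, it is a blue increasing subsequence of length $B_j\ge r(1+d_j)-1$ in $G_j$.
- If $j\in T$, it consists of a red run of $G_j$ and a blue increasing subsequence of length $r$ from every wall of the slot.

In the last case (5) implies
$$|Y_j|=A_j+r(2r-w_j)\ge r(2r+\zeta)-1\ge r(1+d_j)+Z.$$
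Moreover, in this case $Y_j$ is a blue increasing segment in bands $\ge j$, followed by a red run, followed by a possibly empty blue increasing segment in bands $<j$. In the other two cases $Y_j$ lies in band $j$. So the last segment of $Y_j$ and the first segment of $Y_{j+1}$ always combine to one blue increasing segment.

Consequently, $Y=Y_1\cdots Y_N$ is a zigzag with $2t+1$ segments, the first of them blue. Let $Y'$ consist of a red run of $G_u$, then $Y_{u+1}\cdots Y_{v-1}$, then a red run of $G_v$. This is a zigzag with $2t+3$ segments, the first of them red. For any line, Lemma 2 rounds up for one of the two zigzags and down for the other. Summing over the lines, we obtain
$$|Y|+|Y'|\le(k+2t+2)Z.$$
On the other hand,
$$\begin{aligned}|Y|&\ge rN+r(\mu_{v-1}-\mu_u)-N+tZ,\\ |Y'|&\ge A_u+A_v+r(v-u-1)+r(\mu_{v-1}-\mu_u)-N+tZ.\end{aligned}$$
When we add these bounds and insert (6), all terms depending on $u$, $v$, or $t$ cancel. With (3) we are left with
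$$(k+2)Z\ \ge\ r\,(2N+2r+2\mu_N-4\delta-2)-2N-2\ =\ (k+2)\,r(2r+\zeta)-O(r^{3/2}).$$
This proves the theorem. □

### 3.3 Upper $k$-Modal and Unimodec Partitions

Here $\oplus$-sums of decreasing runs suffice. For UPPER $k$-MODAL we use, up to the number of runs, the permutations by which Gong [7] bounds the length of upper $k$-modal subsequences.

**Theorem 5** *For* UPPER $k$-MODAL *with $k\ge1$, and for* UNIMODEC*, there is for every $m\ge2$ a permutation with $\mathrm{LP}\le(m+1)/2$ and $\mathrm{OPT}\ge m$.*

**Proof.** We begin with UPPER $k$-MODAL. Let $q=\lceil k/2\rceil$ and $N=q(m-1)+1$. Take $N$ runs, where run $j$ has length $\ell_j=m$ if $k$ is even, and $\ell_j=\min\{m,N+1-j\}$ if $k$ is odd.

For $c=1,\dots,m$ let $\sigma_c$ contain the runs $j\equiv c\pmod m$ completely, and a random element of every other run. If $k$ is odd, $\sigma_c$ stops after its last complete run. It has at most $q$ complete runs, so it is upper $k$-modal. Let $\sigma_0$ contain a random element of every run. Run $j$ is taken completely by one of these $m+1$ sequences, and $\ell_j$ others take a random element of it. So weights $1/2$ give a fractional cover.

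Suppose there is a partition into at most $m-1$ upper lines. Go through the runs in order, taking every red run completely and one blue element of every other run. Stop after the first red run shorter than $m$, if there is one. If $t$ red runs of length $m$ were taken, the result has $N+t(m-1)$ elements, whether we stopped early or not. It is a zigzag starting with a possibly empty blue segment. It has $2t+1$ segments, or possibly $2t+2$ if $k$ is odd. By Lemma 2 each line contains at most $q+t$ of its elements. Hence $N\le q(m-1)$, a contradiction.

For UNIMODEC take $2m-1$ runs of lengths $\ell_j=\min\{j,2m-j\}$. For $c=1,\dots,m$ let $\sigma_c$ contain the runs $c$ and $2m-c$ completely, and a random element of every run between them. By Lemma 1 it is unimodec. Together with $\sigma_0$ as above, weights $1/2$ again give a fractional cover.

Consider a partition into $Z$ unimodec sequences. A decreasing sequence lies within one run. By Lemma 1 we can therefore assign to each sequence two *ends* $a\le b$ such that it lies in the runs $a,\dots,b$ and has at most one element in each run strictly between them. Call $j$ *free* if it is not an end of any sequence. For a free $j$, at least $\ell_j$ sequences have $a<j<b$. If $m$ is free, we are done.

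Otherwise let $u<m<v$ be the nearest free indices, with $u=0$ or $v=2m$ if there is none on that side. Counted with multiplicity, there are at least $u$ ends before $u$, at least $v-u-1$ ends between $u$ and $v$, and at least $2m-v$ ends after $v$. So $2Z\ge2m-1$. □

## 4 Matching Upper Bounds: LP Rounding

We first bound the number of lines needed for a short sequence. The case $k=0$ is known [1], see also [9]. Let $f_k(m)=(k+1)\binom m2+m$.

**Lemma 6** *Let $k\ge0$ and $m\ge1$. A sequence with fewer than $f_k(m)$ elements can be partitioned into at most $m-1$ $k$-modal subsequences in polynomial time.*

**Proof.** We use induction on $m$, the case $m=1$ being trivial. Let $X_1$ be the longest prefix without a decreasing subsequence of length $m$. Let $X_2$ be the longest prefix of the rest without an increasing subsequence of length $m$. Continue alternately up to $X_{k+1}$.

If these intervals exhaust the sequence, we split $X_1$ into $m-1$ increasing sequences, $X_2$ into $m-1$ decreasing ones, and so on. Concatenation gives $m-1$ lines.

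Otherwise each $X_j$, together with the element following it, contains a forbidden subsequence of length $m$. Take the first $m-1$ elements of this subsequence for $j\le k$, and all $m$ for $j=k+1$. We obtain a line with $(k+1)(m-1)+1=f_k(m)-f_k(m-1)$ elements. Remove it and apply the induction hypothesis. □

The lemma is best possible. The permutation in Theorem 5 for UPPER $(k+1)$-MODAL has exactly $f_k(m)$ elements, and every $k$-modal sequence is upper $(k+1)$-modal.

**Lemma 7** *Let $k\ge0$, and let $P,Q$ be non-negative integers with $Z=P+Q\ge1$. Suppose a solution of* (1) *has weight at most $P$ on upper lines and at most $Q$ on lower lines. Then there are $P$ upper and $Q$ lower lines which cover all but at most $k\binom Z2+PQ$ elements.*

**Proof.** By adding empty lines we make the weights exactly $P$ and $Q$.

*Unfolding.* Let $K=n+1$. A *curve* is a non-decreasing function $c:\{0,\dots,n+1\}\to\mathbb Z$ with $c(0)\in\{0,K\}$ and $c(n+1)=c(0)+(k+1)K$. It *visits* $s_i$ if $c(i)\equiv\pm s_i\pmod{2K}$. The *level* of the visit is $\lfloor c(i)/K\rfloor$. It is even for the sign $+$ and odd for the sign $-$. The elements visited at one even level increase, and those visited at one odd level decrease. So the visited elements form an upper line if $c(0)=0$, and a lower line if $c(0)=K$.

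Every line arises in this way. Number its pieces from $0$ if it is upper and from $1$ if it is lower. For $s_i$ in piece $\ell$, put $c(i)=\ell K+s_i$ if $\ell$ is even, and $c(i)=(\ell+1)K-s_i$ if $\ell$ is odd. For $s_i$ outside the line put $c(i)=c(i-1)$. This creates no further visits, because the elements are distinct. We may thus regard $\lambda$ as a weighting of curves.

*Sorting.* For $x\in\mathbb Z$ and $\theta\in\mathbb R$ define
$$H_i(x)=\sum_c\lambda_c\left(\left\lfloor\frac{x-c(i)}{2K}\right\rfloor+1\right),\qquad g_\theta(i)=\min\{x\in\mathbb Z\mid H_i(x)\ge\theta\}.$$
The function $H_i(x)$ is non-decreasing in $x$ and non-increasing in $i$, so $g_\theta$ is non-decreasing. We have
$$H_0(-1)=0,\qquad H_0(0)=H_0(K-1)=P,\qquad H_0(K)=Z,$$
and $H_{n+1}(x)=H_0(x-(k+1)K)$. Hence $g_\theta$ is a curve starting at $0$ for $0<\theta\le P$, and a curve starting at $K$ for $P<\theta\le Z$. Furthermore, $H_i(x+2K)=H_i(x)+Z$, and so $g_{\theta+Z}=g_\theta+2K$.

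*Sampling.* We apply the usual random shift. Choose $\tau$ uniformly from $(0,1]$ and select the curves $g_\tau,g_{\tau+1},\dots,g_{\tau+Z-1}$. They give $P$ upper and $Q$ lower lines.

By periodicity, the number of selected curves whose value at $i$ is congruent to $x$ modulo $2K$ equals the number of points of $\tau+\mathbb Z$ in the interval $(H_i(x-1),H_i(x)]$. The length of this interval is the weight of the curves with $c(i)\equiv x\pmod{2K}$. For $x=s_i$ and $x=-s_i$ the two lengths add up to $1$. So $s_i$ is visited at most once at an even level and at most once at an odd level, and the expected number of visits is $1$. It follows that $s_i$ is missed with the same probability as it is visited twice.

Fix two selected curves, and consider the elements which they both visit, necessarily at levels of different parity. Along these elements both levels are non-decreasing. They cannot both stay the same, since two elements cannot be increasing and decreasing at once. So the sums of the two levels are distinct odd numbers. They lie in $[0,2k]$ for two upper lines, in $[2,2k+2]$ for two lower lines, and in $[1,2k+1]$ for a mixed pair. This allows $k$, $k$, and $k+1$ elements, respectively.

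Thus at most $k\binom Z2+PQ$ elements are visited twice, whatever $\tau$ is. The expected number of missed elements obeys the same bound. □

**Theorem 8** *Let $S$ be any permutation.*

*(a) For* $k$-MODAL *with $k\ge0$ we have $\mathrm{OPT}\le\gamma_k(\mathrm{LP}+2)$.*

*(b) For* MONOTONE *we have $\mathrm{OPT}\le\gamma_0\,\mathrm{LP}$.*

*(c) For* UPPER $k$-MODAL *with $k\ge1$ we have $\mathrm{OPT}\le2\lceil\mathrm{LP}\rceil-1$.*

**Proof.** (a) Round the weights of the upper and of the lower lines in an optimal solution up to $P$ and $Q$. Then $Z=P+Q<\mathrm{LP}+2$. Lemma 7 gives $Z$ lines which miss at most $(2k+1)Z^2/4-kZ/2$ elements. Let $m=\lfloor(\gamma_k-1)Z\rfloor+1$. Then $(\gamma_k-1)Z<m\le Z$, and
$$f_k(m)=\frac{(k+1)m^2}2-\frac{(k-1)m}2>\frac{(2k+1)Z^2}4-\frac{kZ}2.$$
By Lemma 6, another $m-1$ lines cover the rest. In total we use at most $\gamma_kZ$ lines.

(b) Replace every element of $S$ by a copy of $G(M,M)$, and call the result $S'$. Such products are also used in [9]. Multiplying all weights by $M$, and using random transversals for increasing and random runs for decreasing sequences, shows $\mathrm{LP}(S')\le M\cdot\mathrm{LP}(S)$.

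Take an optimal partition of $S'$, with $\alpha$ increasing and $\beta$ decreasing sequences. The elements of $S$ whose grids have a red run contain no decreasing subsequence longer than $\alpha/M$. By (2), the other elements contain no increasing subsequence longer than $\beta/M$. Dilworth's theorem and (a) give
$$M\cdot\mathrm{OPT}(S)\le\mathrm{OPT}(S')\le\gamma_0\big(M\cdot\mathrm{LP}(S)+2\big).$$
Now let $M\to\infty$.

(c) Apply Lemma 7 with $P=\lceil\mathrm{LP}\rceil$ and $Q=0$. At most $k\binom P2<f_{k-1}(P)$ elements remain. By Lemma 6 they are covered by $P-1$ sequences which are $(k-1)$-modal, and hence upper $k$-modal. □

**Corollary 9** *For every fixed $k\ge0$,* $k$-MODAL *has a polynomial time $\gamma_k$-approximation algorithm.*

**Proof.** The network of [4] has one chain of components for upper lines and one for lower lines. Among the integer pairs $(P,Q)$ with $P+Q\le n$ for which its relaxation is feasible with flow at most $P$ and $Q$ in these chains, choose one with minimum sum $Z$. Then $Z\le\mathrm{OPT}$. Decomposing the flow into paths and deleting surplus elements gives a solution of (1) with polynomial support. In Lemma 7 the visited elements change at only $O(n)$ values of $\tau$, so we can try all cases. The proof of Theorem 8(a) then yields at most $\gamma_kZ$ lines. □

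For UNIMODEC we combine the threshold rounding of [4] with an uncrossing step, which reduces the three choices per element to two.

**Theorem 10** *For* UNIMODEC *every permutation satisfies $\mathrm{OPT}\le2\,\mathrm{LP}+1$.*

**Proof.** Multiply a rational optimal solution by a common denominator $q$. We obtain $q\cdot\mathrm{LP}$ triples $(D,I,D')$ as in Lemma 1, which cover each element $q$ times.

For each triple, let $d(i)$ be the first element of $D$ at a position $\ge i$, or $0$ if there is none. Let $d'(i)$ be the last element of $D'$ at a position $\le i$, or $n+1$ if there is none. Both functions are non-increasing. All values of $d$ are lower than $I$, and $d'$ equals $n+1$ up to the last position of $I$. From now on, $D$ and $D'$ denote the sets of elements with $d(i)=s_i$ and $d'(i)=s_i$, respectively.

As long as a function $d$ and a function $d'$, from the same or from different triples, have $d(i)>d'(i)$ for some $i$, replace $d$ by their pointwise minimum and $d'$ by their pointwise maximum. This preserves the properties just listed, as well as the number of times each element is covered. The process ends because the sum of all values of the functions $d$ decreases. Afterwards $d\le d'$ holds for all pairs.

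If $s_i$ now lies in some $D$ and in some $D'$, then $s_i$ is the maximum of $d(i)$ over all triples. This maximum is non-increasing in $i$, so one decreasing sequence covers all such elements.

Every other element occurs in at most two of the three *roles* $D,I,D'$. Assign to it a role in which it occurs at least $q/2$ times. On these elements define $x\prec y$ in exactly the following cases.

| Roles of $x,y$ | Condition on $y$, compared with $x$ |
|---|---|
| $D,D$ | earlier and higher |
| $D,I$ | higher |
| $I,I$ | later and higher |
| $I,D'$ | later |
| $D',D'$ | later and lower |
| $D,D'$ | none |

This is a strict partial order, and by Lemma 1 its chains are unimodec. The elements which occur in a given triple in their assigned roles form a chain. These $q\cdot\mathrm{LP}$ chains cover every element of the poset at least $q/2$ times. So an antichain has at most $2\,\mathrm{LP}$ elements, and Dilworth's theorem finishes the proof. □

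In the examples of Section 3, $\mathrm{OPT}$ tends to infinity, and by Theorems 8 and 10 so does $\mathrm{LP}$. We summarize.

**Corollary 11** *The asymptotic integrality gap of the set partitioning model and of the network design model is*

*$\gamma_k$ for* $k$-MODAL*, for every fixed $k\ge0$,*

*$2$ for* UPPER $k$-MODAL *and* LOWER $k$-MODAL*, for every fixed $k\ge1$, and*

*$2$ for* UNIMODEC*.*

**Restatement of Theorems 3 and 8(b)** *The supremum of the ratio of the cochromatic number to the fractional cochromatic number is $1+1/\sqrt2$, both over permutation graphs and over cographs.*

## 5 Conclusions

We determined how well the relaxations of [4] estimate the size of a minimum partition. The factor $2$ of their rounding is best possible for upper and lower unimodal partitions, and for all the other problems considered here the asymptotic gap is smaller than their factor. The fractional covers in Theorems 3 and 4 have integer weight on upper and on lower lines. So prescribing these two numbers, as in Corollary 9, does not reduce the gap.

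Some questions remain open.

- Our examples do not exclude better algorithms based on stronger relaxations. Does a constant number of lift-and-project rounds, applied to the network design model, bring the gap for MONOTONE below $1+1/\sqrt2$?
- Can the additive constants in Theorem 8(a), (c) and Theorem 10 be removed, as they can for MONOTONE?
- What is the gap of the set partitioning model when the length of the subsequences is bounded, an extension proposed in [4]?

## References

[1] A. Brandstädt and D. Kratsch. On partitions of permutations into increasing and decreasing subsequences. *Elektron. Informationsverarb. Kybernet.*, 22(5/6):263–273, 1986.

[2] F.R.K. Chung. On unimodal subsequences. *J. Combin. Theory Ser. A*, 29:267–279, 1980.

[3] R.P. Dilworth. A decomposition theorem for partially ordered sets. *Ann. of Math.*, 51:161–166, 1950.

[4] G. Di Stefano, S. Krause, M.E. Lübbecke, and U.T. Zimmermann. On minimum $k$-modal partitions of permutations. Full version, revised July 2007. Extended abstract in *LATIN 2006*, volume 3887 of *LNCS*, pages 374–385. Springer, 2006.

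[5] F.V. Fomin, D. Kratsch, and J.-C. Novelli. Approximating minimum cocolourings. *Inform. Process. Lett.*, 84(5):285–290, 2002.

[6] J. Gimbel, A. Kündgen, and M. Molloy. Fractional cocoloring of graphs. arXiv:1906.05504, 2019.

[7] C. Gong. Three generalizations of Erdős Szekeres: $k$-modal subsequences. arXiv:2508.20360, 2025.

[8] K. Wagner. Monotonic coverings of finite sets. *Elektron. Informationsverarb. Kybernet.*, 20(12):633–639, 1984.

[9] D. Wärn. Partitioning permutations into monotone subsequences. arXiv:2102.10328, 2021.

[10] Z. Xu. On $k$-modal subsequences. arXiv:2403.13686, 2024.
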